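# Exact non-identifiability of jumps in discretely observed jump-diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Jump-diffusions are fitted on the premise that jumps leave a trace in discrete data which no continuous model can reproduce. We examine this premise for scalar finite activity models observed at a fixed interval, when the competing diffusion may have a drift that is periodic with the sampling interval. The premise can fail exactly, and boundary behaviour is decisive.

Suppose that one boundary is reflecting. Then every jump mechanism that is confined to a bounded region, vanishes near the observation times and is small in a Gevrey norm in time has exactly the likelihood of a pure diffusion with the same volatility. For ergodic time-homogeneous models with a constant jump rate and a spectrally smooth jump law, the same holds at small rates if neither boundary is natural. In contrast, one natural boundary makes constant-rate jumps detectable at every rate, provided that their destinations have a bounded density relative to the diffusion's stationary law. With two natural boundaries, rare compactly supported jumps of product form are never hidden. Detection uses a total positivity test that is valid at every sample size.

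## 1 Introduction

Gonçalves, Łatuszyński and Roberts (2017) showed that likelihood-based inference for discretely observed jump-diffusions can be carried out without discretisation error. Their examples exposed a second obstacle, which is that the data separate jumps from continuous variation very poorly. In their Section 4.3 they advise admitting jumps only to the extent that a pure diffusion cannot fit the data. Their jump rates may depend on time. They remark that the drift and volatility could do so too, but keep these homogeneous.

That advice raises a basic question. When does a pure diffusion fail to fit a jump-diffusion? We study this at a fixed sampling interval $\Delta$, and allow the diffusion a $\Delta$-periodic drift, such as an intraday pattern behind daily data.

We find that the two models can have *the same transition density*. Their likelihoods then agree on every data set, and the posterior odds between them equal the prior odds. Whether this happens depends on Feller's classification of the boundaries, however far these are from the jumps.

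| Boundaries | Jumps | Conclusion |
|---|---|---|
| One reflecting, the other unrestricted | Confined to a bounded region, absent near observation times, small in a Gevrey norm | Exactly a diffusion (Theorem 1) |
| Neither natural | Homogeneous, small constant rate, spectrally smooth law | Exactly a diffusion (Theorem 2) |
| At least one natural, ergodic | Homogeneous, any constant rate, bounded density relative to the stationary law | Detectable (Theorem 3) |
| Both natural | Compactly supported, of product form, small rate | Not a diffusion (Theorem 4) |

The rest of this section reviews earlier work and defines the model. Section 2 gives background on total positivity and a criterion for detectability. Section 3 contains the exact equivalences, Section 4 the converse results and Section 5 some examples. Proofs are in the appendices.

### 1.1 Literature review

The usual tests for jumps require $\Delta\to0$ (Barndorff-Nielsen and Shephard, 2006; Aït-Sahalia and Jacod, 2009). Christensen, Oomen and Podolskij (2014) give empirical evidence that coarse sampling confuses jumps with bursts of continuous variation.

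The closest work at fixed $\Delta$ is Aït-Sahalia (2002), whose criterion is total positivity of order two of the transition density. It characterises diffusions when imposed at all sampling intervals, but is only necessary at a single one. Florens, Renault and Touzi (1998) study embeddability in reversible homogeneous processes. Koskela, Spanò and Jenkins (2019) prove posterior consistency for homogeneous jump-diffusions, up to equality of transition kernels. For finite matrices, Loewner (1955) and Frydman and Singer (1979) relate total positivity to inhomogeneous birth and death chains. To our knowledge, neither the exact equivalences below nor their dependence on the boundary has been established before.

Several of our tools come from other fields. Theorem 1 uses transformation operators of Gelfand–Levitan type, in the time-dependent form developed by Colton (1977) and Meurer and Kugi (2009). Theorem 2 combines the binary Darboux transformation (Matveev and Salle, 1991) with heat flows that are switched off in finite time (Jones, 1977; Martin, Rosier and Rouchon, 2016). Results on bilinear control of the heat equation, such as Duca, Pozzoli and Urbani (2024), steer a single solution. Here one drift has to steer all solutions at once.

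### 1.2 The jump-diffusion model

After the Lamperti transform, the process $X$ lives on an interval $I$ with endpoints $l<r$ and has generator

$$
Lf(x)+\int_I\{f(y)-f(x)\}\,k(t,x,y)\,dy,\qquad L=\tfrac12\partial_x^2+\alpha(x)\partial_x . \tag{1}
$$

The drift $\alpha$ is $C^1$ on $I$. The jump intensity $k\ge0$ is $\Delta$-periodic in $t$, and the jump rate $\int k\,dy$ is bounded. We observe $X_0,X_\Delta,\dots,X_{n\Delta}$, with $X_0\in(l,r)$.

Each endpoint is either inaccessible for $L$, or is finite, belongs to $I$ and is instantaneously *reflecting*. Put $A=\int\alpha$ and $m=e^{2A}$. An inaccessible endpoint $r$ is an *entrance* boundary if

$$
\int^r \frac1{m(x)}\int_x^r m(y)\,dy\,dx<\infty ,
$$

and is *natural* otherwise. The same terms apply to $l$.

## 2 Technical background

### 2.1 Notation

Let $D_t$ be the semigroup of $L$, and let $P$ be the transition kernel of (1) over $[0,\Delta]$. Let $Q^\beta$ be the kernel over $[0,\Delta]$ of the diffusion with generator $L+\beta(t,x)\partial_x$ and the same reflecting boundaries.

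We say that the jumps are **hidden** if $P=Q^\beta$ for a continuous $\Delta$-periodic $\beta$ whose diffusion does not explode. On the original scale this changes the drift and leaves the volatility unchanged.

The kernel $P$ has densities, and $x\mapsto P(x,\cdot)$ is continuous in total variation. Both properties are inherited from $D_t$, since jumps in a short initial or final time interval have uniformly small probability. Primes denote derivatives in space and dots denote derivatives in time. The letter $C$ denotes constants that may change.

### 2.2 Total positivity

A kernel $P$ is *totally positive* (TP) if $\det[P(x_i,B_j)]\ge0$ for every $d$, all points $x_1<\dots<x_d$ and all intervals $B_1<\dots<B_d$. We use three classical results.

- **Karlin and McGregor (1959).** A continuous Markov process on an interval has TP transition kernels, provided that independent copies are jointly strong Markov.
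- **Whitney (1952) and Loewner (1955).** A square matrix with nonnegative minors is a limit of nonsingular matrices of the same kind. Each of these is a product of positive diagonal matrices and matrices $I+cE_{i,i\pm1}$ with $c\ge0$.
- **Schoenberg (1951).** If $f$ is a continuous probability density and the kernel $f(y-x)\,dy$ is TP, then

$$
|\hat f(p)|^{-2}=e^{cp^2}\prod_j(1+\delta_j^2p^2),\qquad c\ge0,\quad \delta_j\in\mathbb R,\quad\sum_j\delta_j^2<\infty. \tag{2}
$$

Let $H_0$ be the hypothesis that the data come from a $\Delta$-periodic process of the Karlin–McGregor type. It includes every well-posed scalar SDE without jumps and with $\Delta$-periodic drift and volatility.

To test $H_0$, enumerate by $c=1,2,\dots$ all pairs of ordered families of rational intervals $A_1<\dots<A_{d_c}$ and $B_1<\dots<B_{d_c}$. Let $N^c_{ij}$ be the proportion of the $n$ observed transitions that go from $A_i$ to $B_j$. Given a level $\alpha_0$, reject if, for some $c$,

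$$
\det N^c<-d_c^2\sqrt{\frac{\log(4c^2d_c^2/\alpha_0)}{2n}} . \tag{3}
$$

**Proposition 1.** *The test (3) has level at most $\alpha_0$ under $H_0$ for every $n$. Moreover:*

*(a) If $P$ is not TP and the observed chain is ergodic, the power tends to one. We then call the jumps **detectable**.*

*(b) If $P$ is TP, then for every $n$ the law of the data is a total variation limit of laws generated by kernels $Q^\beta$. Hence no test of $H_0$ has power greater than its level.*

*Proof.* See Appendix A.

## 3 When jumps are exactly hidden

### 3.1 One reflecting boundary

For a $\Delta$-periodic function $f$ of time and possibly of space, let $\hat f_p$, $p\in(2\pi/\Delta)\mathbb Z$, be its Fourier coefficients in time. Define

$$
\|f\|_\gamma=\sum_p e^{\gamma\sqrt{|p|}}\sup|\hat f_p| .
$$

This is finite for every $\gamma$ if $f$ is Gevrey of order less than two in time, uniformly in space. Such functions can vanish on intervals.

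**Theorem 1.** *Suppose that $r$ is reflecting. Fix $a\in I$ with $a<r$, and put $E=[a,r]$ and $\gamma=4(r-a)+1$. There are $\varepsilon_0,C>0$ with the following property. Let the jump intensity $k$*

1. *be continuous on $\mathbb R\times E^2$ and zero unless $x,y\in E$;*
2. *vanish for $t$ in an open neighbourhood of $\Delta\mathbb Z$;*
3. *satisfy $\|k\|_\gamma\le\varepsilon_0$.*

*Then the jumps are hidden. The drift $\beta$ can be chosen to satisfy $|\beta|\le C\|k\|_\gamma$ and to vanish for $x\le a$.*

*Proof.* See Appendix B.

The jump rate and the jump law may both depend on the state, and only continuity is required in space. The proof removes the upward jumps by a Volterra transformation of the backward equation, and the downward jumps by the same transformation of the adjoint equation. Both transformations are the identity at the observation times. What remains is a local equation with a potential, which a Doob transform turns into a diffusion.

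### 3.2 Time-homogeneous jumps

We now allow entrance boundaries, and jumps that occur at all times. Suppose that $m$ is integrable, and normalise it to be the stationary density of $L$. Let

$$
k(t,x,y)=\lambda\,\kappa(x,y)\,m(y),\qquad \kappa\ge0,\qquad \int\kappa(x,y)m(y)\,dy=1 . \tag{4}
$$

If neither endpoint is natural, $-L$ has simple eigenvalues $0=\mu_0<\mu_1<\cdots$ with $\sum_{j\ge1}1/\mu_j<\infty$. Its orthonormal eigenfunctions $\psi_j$ in $L^2(m)$ are bounded (see Itô and McKean, 1965; Kent, 1980). Call $\kappa$ *spectrally smooth* if $\kappa(x,y)=\sum\kappa_{jn}\psi_j(x)\psi_n(y)$ and, for some $\delta>0$,

$$
\|\kappa\|:=\sum_{j,n}|\kappa_{jn}|\,\omega_j\omega_n<\infty,\qquad \omega_j=\|\psi_j\|_\infty e^{\delta\mu_j}. \tag{5}
$$

Every finite expansion qualifies, including $\kappa\equiv1$.

**Theorem 2.** *Suppose that neither endpoint is natural and that $\kappa$ is spectrally smooth. For every $\Delta>0$ there is $\lambda_0>0$ such that the jumps (4) are hidden for all $\lambda\le\lambda_0$.*

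*Proof.* See Appendix C.

The drift is given by an explicit formula. The boundary condition enters through $\sum1/\mu_j<\infty$, which allows the eigensolutions of the backward equation to be switched off in finite time.

## 4 When jumps are detectable

**Theorem 3.** *Suppose that $m$ is integrable, that at least one endpoint is natural and that $\kappa$ is bounded. For all $\lambda,\Delta>0$, the kernel $P$ of the model (4) is not TP, and the jumps are detectable.*

*Proof.* See Appendix D.

Theorems 2 and 3 give a dichotomy over all the ergodic diffusions of Section 1.2. *Rare resets to the stationary law ($\kappa\equiv1$) are hidden if and only if neither endpoint is natural.*

Theorem 3 uses jumps that start near the boundary. The next result shows that two natural boundaries reveal even rare jumps that stay inside a compact set.

**Theorem 4.** *Suppose that both endpoints are natural. Let $k=\varepsilon\chi(t)k_0(x,y)$, where $\chi$ and $k_0$ are continuous, nonnegative and not identically zero, and $k_0$ has compact support in $(l,r)^2$. For all sufficiently small $\varepsilon>0$, the kernel $P$ is not TP. The jumps are therefore not hidden, and they are detectable whenever the observed chain is ergodic.*

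*Proof.* See Appendix D.

The proof conditions the process to cross the jump region at high speed. At a suitable speed the kernel converges to a convolution kernel with a lattice factor, which (2) forbids.

## 5 Examples

### 5.1 Models on the line

Coefficients of linear growth on $\mathbb R$, as assumed by Gonçalves et al., give two natural boundaries, so Theorem 4 applies. Now take $\chi$ to be Gevrey of order less than two and zero near the observation times. Add a reflecting wall anywhere to the right of the jumps. By Theorem 1, the same jump mechanism becomes hidden for small $\varepsilon$. The threshold depends on the position of the wall.

For an Ornstein–Uhlenbeck process with state-independent finite activity jumps, no smallness is needed. Given $X_0=x$, the value $X_\Delta$ is a positive multiple of $x$ plus a Gaussian variable and an independent compound Poisson variable. The characteristic function of the last of these is bounded away from zero. So (2) would force every $\delta_j$ to vanish, and then the compound Poisson variable to vanish. Hence $P$ is not TP. This covers the model in their Section 5.2.

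### 5.2 Entrance boundaries

Rare resets to stationarity are detectable for $\alpha(x)=-x$ and hidden for $\alpha(x)=-x^3$. For a Wright–Fisher diffusion with two entrance boundaries, the $\psi_j$ are Jacobi polynomials in the allele frequency. Theorem 2 then applies to every polynomial $\kappa$.

### 5.3 Gaussian jumps in a band

Take reflected Brownian motion on $[0,1]$, with $N(0,s^2)$ jumps at rate $\lambda$ that are folded back into the interval. Here

$$
\kappa(x,y)=1+2\sum_{j\ge1}e^{-s^2\pi^2j^2/2}\cos(j\pi x)\cos(j\pi y),
$$

so Theorem 2 hides the jumps for small $\lambda$, at any $\Delta$. For moderate $\Delta$ they cannot be detected at any rate.

**Proposition 2.** *If $\Delta\ge2\pi^{-2}\log 8\approx0.42$, then $P$ is TP for all $\lambda$ and $s$. Hence no test of $H_0$ has power greater than its level.*

*Proof.* See Appendix E.

## 6 Conclusions

The difficulty of separating jumps from continuous variation is not always a matter of sample size. Under the conditions of Theorems 1 and 2, a jump-diffusion and a pure diffusion with the same volatility generate identical data. Evidence for jumps in such models comes from the restrictions placed on the drift, such as time homogeneity. Under the conditions of Theorems 3 and 4, jumps can be told apart from every periodic diffusion.

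The exact equivalences are proved only for weak jumps, and we give no numerical thresholds. Proposition 2 covers all rates, but gives untestability rather than equality of kernels. We have not settled the case of general compactly supported jumps when there is an entrance boundary and no reflecting one.

## Appendix A - Proof of Proposition 1

**Level and power.** Let $Q$ be the kernel under $H_0$, and put

$$
\bar N^c_{ij}=\frac1n\sum_{s=0}^{n-1}1_{A_i}(X_{s\Delta})\,Q(X_{s\Delta},B_j).
$$

Multilinearity and total positivity give $\det\bar N^c\ge0$. The Hoeffding–Azuma inequality gives $\Pr(|N^c_{ij}-\bar N^c_{ij}|>t)\le2e^{-2nt^2}$. All rows of both matrices have $\ell^1$ norm at most one, so

$$
|\det N^c-\det\bar N^c|\le\sum_{i,j}|N^c_{ij}-\bar N^c_{ij}|.
$$

A union bound shows that the level is at most $\sum_c\alpha_0/(2c^2)<\alpha_0$.

If $P$ is not TP, continuity gives a configuration $c$ with $\det[P(x_i,B_j)]<0$ for all $x_i\in A_i$. The invariant law has full support, because $P$ dominates a multiple of $D_\Delta$. So $\det N^c$ has a negative limit, which proves (a).

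**Part (b).** By coupling over $n$ steps, it is enough to approximate $P(x,\cdot)$ in total variation, uniformly for $x$ in a compact interval $F_0\subset(l,r)$.

Let $g$ be a smooth increasing diffeomorphism of $I$ that is the identity outside a compact subset of $(l,r)$. The path $(1-u)\,\mathrm{id}+ug$, $0\le u\le 1$, is the flow of a compactly supported time-dependent vector field. Run this flow as a drift over a time $\delta\to0$. The process then moves from $x$ to $g(x)$ in probability, locally uniformly in $x$.

Hence the step "apply $g$, then run $L$ for time $t$" is a locally uniform total variation limit of diffusion kernels, and so is any finite composition of such steps. After the first step the laws have densities. By approximation, $g$ may then be any nondecreasing map that is the identity outside a compact set.

Divide a large compact interval, with $F_0$ in its interior, into short cells $B_j$ with midpoints $x_j$. Put $M_{ij}=P(x_i,B_j)$, where the two outer cells are extended to the endpoints for this purpose. The family $P(x,\cdot)$ is locally compact in $L^1$. So, for $x\in F_0$ and $x_i$ within one cell of $x$, the mixture $\sum_jM_{ij}\mathrm{Unif}(B_j)$ is uniformly close to $P(x,\cdot)$.

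By the Whitney–Loewner theorem, $M$ is close to a stochastic matrix $G_1\cdots G_q$ with diagonal or elementary factors. Put $h_q=\mathbf 1$ and $h_{i-1}=G_ih_i$, and replace $G_i$ by $\mathrm{diag}(h_{i-1})^{-1}G_i\,\mathrm{diag}(h_i)$. The product is unchanged. Each factor is now stochastic, and at most moves a fraction of the mass at one site to a neighbouring site.

Use $N$ steps of length $t=\Delta/N$, with the following maps.

1. The first map is the identity, and the second rounds to the cell midpoints.
2. Each factor is implemented by a rounding map in which one threshold is moved to the appropriate quantile of $D_t(x_i,\cdot)$.
3. Plain rounding fills the remaining steps before the last.
4. The last map acts increasingly within each cell, and sends $D_t(x_j,\cdot\mid B_j)$ to $\mathrm{Unif}(B_j)$.

A step started at a midpoint leaves its cell with probability $o(t)$. Also $\mathrm{Unif}(B_j)D_t\to\mathrm{Unif}(B_j)$ in total variation. Letting $N\to\infty$ completes the proof. $\square$

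## Appendix B - Proof of Theorem 1

### B.1 Systems and intertwining

We work in $L^2(I,dx)$. Let $\mathcal V=\{e^Af: f,f'\in L^2(m)\}$ and $\mathfrak a^0(e^Af,e^Ag)=\frac12\int f'g'm$. Put $\phi=(\alpha^2+\alpha')/2$. If $F$ or $G$ vanishes for $x\le a$, then

$$
\mathfrak a^0(F,G)=\int_E\big(\tfrac12F'G'+\phi FG\big)-\tfrac12\alpha(r)F(r)G(r). \tag{6}
$$

A *system* is a periodic triple $(q(t,x),\theta(t),K(t,x,y))$ with $x,y\in E$. We require $q$ and $\theta$ to be continuous, and $K$ to be continuous on each of the two closed triangles of $E^2$. The form of a system is

$$
\mathfrak a_t(F,G)=\mathfrak a^0(F,G)+\int_EqFG-\tfrac12\theta F(r)G(r)-\langle KF,G\rangle .
$$

Its solutions are the variational solutions of $\langle\dot F,G\rangle=\mathfrak a_t(F,G)$ for all $G\in\mathcal V$. They exist backwards in time and are determined by their terminal values. Multiplied by $e^A$, the backward equation of (1) is the system

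$$
q=\int k\,dy,\qquad\theta=0,\qquad K=e^{A(x)-A(y)}k. \tag{7}
$$

Let $\mathcal U_t$ and its transpose be $C^1$ families of automorphisms of both $L^2$ and $\mathcal V$. We say that $\mathcal U$ *intertwines* $\mathfrak a$ with $\tilde{\mathfrak a}$ if

$$
\tilde{\mathfrak a}_t(\mathcal UF,G)-\langle\dot{\mathcal U}F,G\rangle=\mathfrak a_t(F,\mathcal U^{\mathsf T}G),\qquad F,G\in\mathcal V. \tag{8}
$$

Such a family maps solutions to solutions. The relation is preserved by composition and inversion. Transposing both forms and reversing time turns (8) into the statement that $\mathcal U^{\mathsf T}$ intertwines in the opposite direction.

Write $\mathbb T=\{a\le x\le y\le r\}$.

**Lemma 1.** *Let $\gamma\ge2(r-a)+1$, and let $\varepsilon=\|q\|_\gamma+\|\theta\|_\gamma+\|K\|_\gamma$ be sufficiently small. There are a kernel $W$ supported on $\mathbb T$ and a system $(\tilde q,\tilde\theta,\tilde K)$, with $\tilde K=0$ above the diagonal, such that $I+W$ intertwines $\mathfrak a$ with $\tilde{\mathfrak a}$. Moreover:*

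1. *$W$ is $C^1$ on $\mathbb T$, and $W=\nabla W=0$ at $x=a$;*
2. *$W,\nabla W,\tilde q,\tilde\theta,\tilde K$ are $O(\varepsilon)$ in the norm $\|\cdot\|_{\gamma-2(r-a)}$;*
3. *if $K$ vanishes on an open set of times, then so do $W$ and $\tilde K$;*
4. *if $K=0$ below the diagonal, then $\tilde K=0$.*

*Proof.* **The kernel equations.** Put $d(x)=W(x,x)$ and $\Box=\partial_x^2-\partial_y^2$. Suppose first that $W$ is smooth, with $W=W_x=0$ at $x=a$. Integration by parts in (6) gives

$$
\begin{aligned}
\mathfrak a^0(WF,G)-\mathfrak a^0(F,W^{\mathsf T}G)={}&\int_E d'FG-\tfrac12d(r)F(r)G(r)-\tfrac12F(r)\int_E(W_y-\alpha(r)W)(x,r)\,G(x)\,dx\\
&+\iint_{\mathbb T}\big\{-\tfrac12\Box W+(\phi(x)-\phi(y))W\big\}G(x)F(y)\,dx\,dy.
\end{aligned}\tag{9}
$$

Hence (8) holds if $\tilde q=q-d'$, $\tilde\theta=\theta-d(r)$ and

$$
\tilde K=K+WK-\tilde KW\qquad(y\le x), \tag{10}
$$

$$
\dot W+\tfrac12\Box W-(\phi(x)-\phi(y))W=f\ \text{ on }\mathbb T,\qquad (W_y-\alpha(r)W)(x,r)=g(x), \tag{11}
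$$

where

$$
f=K+WK-\tilde KW+\{q(x)-d'(x)-q(y)\}W,\qquad g=\theta W(\cdot,r). \tag{12}
$$

Here $WK$ and $\tilde KW$ are compositions of kernels.

**The linear problem.** Regard $f$ and $g$ as given continuous functions, with $g(a)=0$. For the Fourier coefficient $w=\hat W_p$, (11) is a wave equation in which $x$ plays the part of time. Put

$$
\bar f=\hat f_p-(\mathrm ip-\phi(x)+\phi(y))w,\qquad \bar g=\hat g_p+\alpha(r)w(\cdot,r),
$$

and extend $\bar f$ evenly about $y=r$. D'Alembert's formula reads

$$
w(x,y)=\int_a^x\int_{y-x+\xi}^{y+x-\xi}\bar f(\xi,\eta)\,d\eta\,d\xi+\int_a^{\max(a,\,x+y-r)}\bar g(\xi)\,d\xi . \tag{13}
$$

It uses only values of $\bar f$ on $\mathbb T$. It defines a $C^1$ function which vanishes, with its gradient, at $x=a$. Formula (9) remains valid for such functions, by uniform approximation of $\bar f$ and $\bar g$.

Let $\varrho=2\sqrt{|p|}+\varrho_0$ and $N(w)=\sup e^{-\varrho(x-a)}|w|$. The part of (13) that is linear in $w$ has $N$-norm at most

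$$
2(|p|+C)/\varrho^2+C/\varrho\le3/4,
$$

for a large $\varrho_0$ that does not depend on $p$. So (13) has a unique solution, and $N(w)\le C\{N(\hat f_p)+N(\hat g_p)\}/\varrho$. Differentiating (13) gives

$$
N(\nabla w)\le C\{N(\bar f)/\varrho+N(\bar g)\}\le C\{N(\hat f_p)+N(\hat g_p)\}.
$$

Now define

$$
\|f\|_*=\sum_p\sup_{x,y}e^{(\gamma-2(x-a))\sqrt{|p|}}\,|\hat f_p(x,y)| .
$$

We have shown that $\|W\|_*+\|\nabla W\|_*\le C(\|f\|_*+\|g\|_*)$.

The Picard iterates of (13) converge geometrically, uniformly in $p$. Each iterate is a polynomial in $\mathrm ip$, so it acts on $f$ and $g$ as a differential operator in time. Hence $W$ vanishes on every open set of times on which $f$ and $g$ vanish.

**The nonlinear problem.** The weight in $\|\cdot\|_*$ is submultiplicative in $p$ and decreasing in $x$. At row $x$, the right sides of (10) and (12) involve the unknowns only at rows $\xi\le x$, because

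$$
(WK)(x,y)=\int_x^rW(x,\xi)K(\xi,y)\,d\xi,\qquad(\tilde KW)(x,y)=\int_a^{\min(x,y)}\tilde K(x,\xi)W(\xi,y)\,d\xi .
$$

The data $q,\theta,K$ are controlled with the full weight $\gamma$ at every point. Therefore all the products are bounded bilinearly.

It follows that (10)–(12) define a contraction on a ball of radius $C\varepsilon$ for the norm $\|W\|_*+\|\nabla W\|_*+\|\tilde K\|_*$. The conditions in 3 and 4 describe closed subspaces that the contraction preserves, so the fixed point satisfies them. Finally, $W$ and $W^{\mathsf T}$ map $L^2$ into $\mathcal V$ with norm $O(\varepsilon)$, which gives the required invertibility. $\square$

### B.2 Completion of the proof

Apply Lemma 1 to (7). This gives $W_1$ and a system whose kernel is lower triangular. Transpose that system, reverse time and apply the lemma again. By item 4, the new kernel is zero.

Transposing and reversing back, we find that $\mathcal U=(I+W_2^{\mathsf T})^{-1}(I+W_1)$ intertwines (7) with a system $\mathfrak a^2$ whose kernel is zero. By item 3, $\mathcal U=I$ near the observation times.

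The operator $\mathcal U-I$ reads and changes values only on $E$. So $h=e^{-A}\mathcal Ue^A$ is well defined, even when $e^A\notin L^2$. By items 1 and 2, $h-1$ is $O(\|k\|_\gamma)$ in $C^1(E)$, is smooth in time, and vanishes with its derivative for $x\le a$. Put $\beta=h'/h$.

The generator (1) annihilates constants. So (8), applied to $e^A$ cut off far from $E$, gives $\langle e^A\dot h,G\rangle=\mathfrak a^2(e^Ah,G)$ for compactly supported $G\in\mathcal V$. Both sides depend only on the restriction of $G$ to $E$.

The terms of $\mathfrak a^2-\mathfrak a^0$ depend only on the product of the two arguments. Hence

$$
\begin{aligned}
\mathfrak a^2(e^Ahu,\,e^Ag/h)-\int\frac{\dot h}{h}\,ug\,m&=\tfrac12\int\big\{(hu)'(g/h)'-h'(ug/h)'\big\}m\\
&=\int\big(\tfrac12u'g'-\beta u'g\big)m .
\end{aligned}
$$

The last expression is the form of $L+\beta\partial_x$ with reflection. Thus multiplication by $e^Ah$ maps the backward solutions of this diffusion to solutions of $\mathfrak a^2$. The diffusion does not explode, because $\beta$ is bounded.

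At times $0$ and $\Delta$ we have $\mathcal U=I$ and $h=1$. So $P=Q^\beta$ as operators on $L^2(m)$. Both kernels are continuous in $x$, so they agree everywhere. $\square$

## Appendix C - Proof of Theorem 2

### C.1 The Darboux identity

Let $z$ be a row vector of solutions of $(\partial_t+L)z=0$, and let $\rho$ be a column vector of solutions of $\dot\rho=L\rho$. Our vectors take values in $\ell^2$. If $(\partial_t+L)w=0$, call $\Omega$ a *potential* for $w$ when

$$
\Omega'=m\rho w,\qquad\dot\Omega=\tfrac12m(\rho'w-\rho w').
$$

**Lemma 2.** *Let $\tau$ be an invertible operator-valued potential for $z$. Put $\bar z=z\tau^{-1}$ and $\Gamma=m\bar z\rho$. If $\Omega$ is a potential for $w$, then $\tilde w=w-\bar z\Omega$ satisfies $(\partial_t+L+\Gamma')\tilde w=0$.*

*Proof.* Put $z_1=z'\tau^{-1}$. Then

$$
\bar z'=z_1-\Gamma\bar z,\qquad z_1'=z''\tau^{-1}-(mz_1\rho)\bar z,\qquad\partial_t\bar z=\dot z\tau^{-1}-\tfrac12(m\bar z\rho')\bar z+\tfrac12\Gamma z_1 .
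$$

Since $m'=2\alpha m$, these identities give $(\partial_t+L+\Gamma')\bar z=0$. It follows that

$$
(\partial_t+L+\Gamma')(\bar z\Omega)=\bar z(\partial_t+L)\Omega+\bar z'\Omega'=(m\bar z\rho'+m\bar z'\rho+2\alpha\Gamma)w=\Gamma'w.
$$

The right side also equals $(\partial_t+L+\Gamma')w$. $\square$

### C.2 Switching off the eigensolutions

Fix $T=\Delta/N\le\delta/3$, where $N$ is an integer. It is enough to hide the jumps over time $T$ with a drift that vanishes near $0$ and $T$, since this drift can then be repeated.

Let $P_T$ be the jump-diffusion kernel over time $T$. Expanding in the number of jumps gives

$$
e^{\lambda T}P_T=D_T+M,\qquad M=\sum_{j,n}M_{jn}\psi_j\otimes\psi_n,\qquad\eta:=\|M\|\le e^{\lambda T\|\kappa\|}-1. \tag{14}
$$

Here we used that the norm (5) is submultiplicative and is not increased by composition with $D_t$. Below, constants do not depend on $\lambda$, and $\eta$ is small.

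Put

$$
u(x)=\int_l^x\frac2{m(y)}\int_l^ym(\xi)\,d\xi\,dy ,
$$

and define $\bar u$ in the same way from $r$. Since neither endpoint is natural, both functions are finite and $m$-integrable. Also $u$ is increasing and $Lu=1$.

Let $\Phi(x,\zeta)$ solve $L\Phi=\zeta\Phi$, with $\Phi=1$ and $m\Phi'=0$ at $l$. Then $\psi_j=\psi_j(l)\Phi(\cdot,-\mu_j)$. Moreover, $\Phi$ is the Fredholm determinant of the Green operator on $(l,x)$ with killing at $x$ (see Kent, 1980):

$$
\Phi(x,\zeta)=\prod_{n\ge0}\Big(1+\frac\zeta{\nu_n(x)}\Big),\qquad\sum_{n\ge0}\frac1{\nu_n(x)}=u(x).
$$

The $\nu_n(x)$ are the eigenvalues of the killed problem, so $\nu_n(x)\ge\mu_n$ by the min–max principle. For $\mu\ge0$ and real $p$, it follows that

$$
|\Phi(x,-\mu-\mathrm ip)|\le\big(1+|\mu+\mathrm ip|\,u(x)\big)\,G(\mu)H(p), \tag{15}
$$

where

$$
G(\mu)=\prod_{n\ge1}(1+\mu/\mu_n)=e^{o(\mu)},\qquad H(p)=\prod_{n\ge1}(1+p^2/\mu_n^2)^{1/2}.
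$$

Choose $n_0$ such that $\sum_{n\ge n_0}2/\mu_n<T/8$. Let $\chi$ be the convolution of $1_{[-T/2,T/2]}$, a smooth probability density on $[-T/8,T/8]$, and the uniform laws on $[-2/\mu_n,2/\mu_n]$ for $n\ge n_0$. Then $\chi=1$ near $0$ and $\chi=0$ near $T$. Since $(\sin2s/2s)^2\le(1+s^2)^{-1}$, the function $|\hat\chi|H$ decays faster than any power.

Define

$$
f_j(t,x)=\frac{e^{\mu_jt}\psi_j(x)}{\omega_j},\qquad V_j(t,x)=\frac{\psi_j(l)}{2\pi\omega_j}\int\hat\chi(p)\,e^{(\mu_j+\mathrm ip)t}\,\Phi(x,-\mu_j-\mathrm ip)\,dp .
$$

Each $V_j$ solves the backward equation, and $mV_j'=0$ at $l$. By (15) and $\delta\ge3T$,

$$
|V_j|+|\dot V_j|\le Ce^{-T\mu_j}(1+u(x)),\qquad 0\le t\le T.
$$

The partial products of $\Phi$ act on $\chi$ as differential operators, and they obey the bound (15). By dominated convergence, $V_j=f_j$ near $t=0$ and $V_j=0$ near $t=T$.

Construct $U_j$ in the same way from $r$. The row vectors $V$ and $U$ then satisfy

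$$
\|V\|+\|\dot V\|\le C(1+u),\qquad\|U\|+\|\dot U\|\le C(1+\bar u).
$$

Their spatial derivatives are controlled locally by $mV'=-2\int_l^x\dot Vm$ and its analogue for $U$.

### C.3 The drift

Put $z=V-U$ and

$$
\rho_j=\omega_j\sum_nM_{jn}e^{\mu_n(T-t)}\psi_n,\qquad\tau(t,x)=I+\int_l^x\rho V\,m+\int_x^r\rho U\,m .
$$

Then $\|\rho\|+\|\dot\rho\|\le C\eta$, and $m\rho'$ vanishes at both endpoints. Differentiation shows that $\tau$ is a potential for $z$. Also $\|\tau-I\|\le C\eta$, so $\tau$ is invertible.

Let $w=D_{T-t}g$, where $g\in C_c^\infty(l,r)$ or $g=1$. The vector $c=\int\rho w\,m$ does not depend on $t$, and $f(0,\cdot)c=Mg$. Define

$$
\tilde w=w+Uc+\bar z\int_x^r\rho(w+Uc)\,m=w+Vc-\bar z\int_l^x\rho(w+Vc)\,m. \tag{16}
$$

The two expressions agree, because their difference is $-zc+\bar z\tau c=0$. This function has four properties.

1. By Lemma 2, $(\partial_t+L+\Gamma')\tilde w=0$.
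2. Since $z=0$ near both ends of the time interval, $\tilde w(T,\cdot)=g$ and $\tilde w(0,\cdot)=(D_T+M)g$.
3. We have $|\tilde w-w|\le C\eta\|g\|_\infty$. To the right of a fixed interior point, use the first expression in (16) and the bound $u(x)\int_x^rm\le\int um$. To the left, use the second expression.
4. At a reflecting endpoint, (16) gives $\tilde w'=-\Gamma\tilde w$.

Let $h$ be the function $\tilde w$ for $g=1$. Then $1/2\le h\le3/2$ for small $\eta$. By (14), $M1$ is constant. So $h=e^{\lambda T}$ near $t=0$, and $h=1$ near $t=T$.

Put $\beta=h'/h$, and let $Y$ be the diffusion with generator $L+\beta\partial_x$, up to its explosion time. Each ratio $\tilde w/h$ is a bounded solution of the backward equation of $Y$, with zero derivative at reflecting endpoints.

To rule out explosion at an entrance boundary $r$, apply Lemma 2 to $w_*=u-t$ with $\Omega=\int_l^x\rho w_*m$. We have $\|\Omega\|\le C\eta$. So $\tilde w_*\ge u/2-C$ near $r$, and this bound tends to $+\infty$ at $r$. While $Y$ stays near $r$, the process $(\tilde w_*/h)(t,Y_t)$ is a local martingale that is bounded below. It cannot tend to $+\infty$, so $Y$ does not reach $r$. The argument at $l$ is symmetric.

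Hence $(\tilde w/h)(t,Y_t)$ is a bounded martingale, and

$$
\mathbb E_x\,g(Y_T)=e^{-\lambda T}(D_T+M)g(x)=P_Tg(x).
$$

These functions $g$ determine the two kernels. $\square$

## Appendix D - Proofs of Theorems 3 and 4

### Proof of Theorem 3

Suppose that $r$ is natural, so that $D_\Delta(x,(l,b])\to0$ as $x\to r$ for each $b<r$.

Write $P=e^{-\lambda\Delta}D_\Delta+P_1$. Conditioning on the last jump shows that $P_1(x,dy)\le Cm(y)\,dy$. Hence, for $b$ close to $r$ and all $x$,

$$
P(x,(l,b])\ge c:=(1-e^{-\lambda\Delta})/2.
$$

If $P$ were TP, then for $x<x'$ and $b<b'<r$ we would have

$$
P(x',(b,b'])\ge P(x,(b,b'])\,P(x',(l,b])\ge c\,P(x,(b,b']).
$$

Let $x'\to r$, then $b'\to r$, and then $x\to r$. This gives $C\int_b^rm\ge ce^{-\lambda\Delta}$, which is false for $b$ close to $r$.

Since $\kappa$ is bounded, each jump lands in a fixed compact set with probability at least $1/2$. So $P$ satisfies Doeblin's condition, and Proposition 1(a) applies. $\square$

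### Proof of Theorem 4

Let $k_0$ be supported in $(a,b)^2$, where $l<a<b<b'<r$. After reflecting space if necessary, we may assume that $\ell=\max\{y-x:(x,y)\in\operatorname{supp}k_0\}$ is positive. Suppose that $P$ is TP along a sequence $\varepsilon\to0$.

**Step 1: a clock for the tilted diffusion.** For $e=v^2/2>0$, let $\varphi_e$ be the positive increasing solution of $L\varphi=e\varphi$ with $\varphi_e(a)=1$. Put $\eta_e=\varphi_e'/\varphi_e$. By Krein's theory (Kotani and Watanabe, 1982), $e\mapsto\eta_e(x)$ is a complete Bernstein function, and

$$
\partial_e\eta_e(x)=\frac{2\int_l^x\varphi_e^2m}{m(x)\varphi_e(x)^2},\qquad0\le-\partial_e^2\eta_e\le\frac2e\,\partial_e\eta_e . \tag{17}
$$

Comparison in the Riccati equation $\eta'=v^2-\eta^2-2\alpha\eta$ gives $\eta_e=v+O(1)$ as $v\to\infty$. Concavity in $e$ then gives $v\,\partial_e\eta_e\to1$. Both statements hold locally uniformly in $x$.

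Define the increasing function $c(x)=\partial_e\log\varphi_e(x)$. It maps $I$ onto $\mathbb R$. Indeed, by (17) and Fubini's theorem, $c(r-)$ is at least the trace of the $e$-resolvent of the diffusion on $(a,r)$ killed at $a$. If this trace were finite, the spectrum would be discrete and the $0$-resolvent would also have finite trace. That is Feller's integral condition for $r$ to be entrance or accessible. The same argument applies to $-c(l+)$.

Let $X^v$ be the diffusion with drift $\alpha+\eta_e$, that is, the Doob transform of $L$ by $e^{-et}\varphi_e$. Put $Z_t=v\{c(X^v_t)-t\}$. For $|\theta|\le e/2$, the process $e^{-\theta t}(\varphi_{e+\theta}/\varphi_e)(X_t^v)$ is a positive local martingale. By (17), the increment of $\log(\varphi_{e+\theta}/\varphi_e)$ between two points is $\theta d+O(\theta^2|d|/e)$, where $d$ is the increment of $c$.

Take $\theta=\pm Kv$. For $v\ge v_0(K)$, every starting point and every stopping time $S\le t$, we obtain

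$$
\mathbb E\exp\{K|Z_S-Z_0|/2\}\le2e^{CK^2t}. \tag{18}
$$

This is first obtained with localisation, and then shows that $X^v$ does not explode. It has two further consequences, both uniform in the starting point:

- $\sup_{t\le\Delta}|Z_t-Z_0|$ is tight as $v\to\infty$;
- the oscillation of $Z$ over a time interval of length $o(1)$ tends to zero in probability.

**Step 2: the choice of speed.** The kernel $P^v(x,dy)=e^{-e\Delta}P(x,dy)\varphi_e(y)/\varphi_e(x)$ is also TP. Expand it in the number of jumps. Between jumps the path follows $X^v$, and each jump carries the weight

$$
\varepsilon\chi(t)K^v(x,y)\,dy\,dt,\qquad K^v(x,y)=k_0(x,y)\,\varphi_e(y)/\varphi_e(x).
$$

There is also an overall killing factor $1+O(\varepsilon)$, which does not affect the limits below.

Let $g$ be the Green density of $X^v$ with respect to Lebesgue measure. Then $g(x,y)\le g(y,y)$, with equality for $x\le y$. On $[a,b]$ we have $g(y,y)\sim1/v$. Choose $v=v(\varepsilon)\ge1$ such that

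$$
\varepsilon\|\chi\|_\infty\int g(y,y)\,K^v1(y)\,dy=\tfrac12 .
$$

The integral is continuous in $v$ and tends to infinity. So this choice is possible for small $\varepsilon$, and $v(\varepsilon)\to\infty$.

From any state, the paths with $n$ further jumps now have total weight at most $2^{-n}$. Since $K^v\asymp k_0e^{v(y-x)}$, jumps shorter than $\ell-\delta$ have total weight $o(1)$ for each fixed $\delta>0$. Every other jump increases $Z$ by $\ell+O(\delta)+o(1)$.

**Step 3: the limit kernel.** Choose $s_0\in(0,\Delta)$ with $\chi(s_0)>0$. For $\xi\in\mathbb R$, start at the point $x_\xi$ defined by $c(x_\xi)=-s_0+\xi/v$. Record $Z_\Delta+vs_0$, which is an increasing function of the final position. Let $S$ be the hitting time of $a$. No jump occurs before $S$, and $S\to s_0$ in probability by (18).

Pass to a subsequence along which the following limits exist.

- The law of $Z_S-Z_0$ converges to a law $\sigma_1$. This limit does not depend on $\xi$, because the passage between two points $x_\xi$ and $x_{\xi'}$ takes time $o(1)$.
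- Started from $b'$, the law of $Z_{\Delta-s_0}-Z_0$ converges to a law $\sigma_2$.
- For every $n$, the number $(\varepsilon\chi(s_0))^n(gK^v)^n1(a)$ converges to some $w_n\le2^{-n}$.

Here $w_0=1$ and $w_1=\chi(s_0)/(2\|\chi\|_\infty)>0$.

From any point of $[a,b]$, with probability $1-o(1)$, the process $X^v$ reaches $b'$ within time $v^{-1/2}$, has oscillation of $Z$ at most $\delta$ on the way, and never returns to $b$. A failure is detected at a stopping time, after which the expected remaining weight is at most $2$. So the failures contribute $o(1)$ to each term of the expansion.

Up to a vanishing error, the $n$-jump term therefore has the following description. The path reaches $a$. It then makes all $n$ jumps at times $s_0+o(1)$, with total weight $w_n+o(1)$, and reaches $b'$ with $Z$ increased by $n\ell+o(1)$. Finally it runs freely from $b'$ for time $\Delta-s_0+o(1)$.

By the Markov property, (18) and the bound $2^{-n}$, the recorded measure converges weakly to

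$$
\delta_\xi*\sigma_1*\sigma_2*\sum_{n\ge0}w_n\delta_{n\ell}. \tag{19}
$$

The same argument applied to the TP kernel $D_\Delta$ gives the limit $\delta_\xi*\sigma_1*\sigma_2$.

**Step 4: the contradiction.** Convolve with a standard Gaussian density. By the Cauchy–Binet formula this preserves total positivity, and it turns weak convergence into pointwise convergence of densities. So both limits, once normalised, satisfy (2).

Consequently $|\sum_nw_ne^{\mathrm ipn\ell}|^2$ is a constant times a ratio of two functions of the form (2). This ratio is meromorphic, and all its zeros and poles lie on the imaginary axis. It has the real period $2\pi/\ell$, so it has no zeros or poles at all. It is therefore a constant times $e^{cp^2}$, and periodicity makes it constant.

But its Fourier coefficient at frequency $\ell$ is $\sum_nw_nw_{n+1}\ge w_1>0$. This is a contradiction. $\square$

## Appendix E - Proof of Proposition 2

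The transition density is $\sum_ja_j\psi_j(x)\psi_j(y)$, where $\psi_0=1$, $\psi_j(x)=\sqrt2\cos(j\pi x)$ for $j\ge1$, and

$$
a_j=\exp\big[-\Delta\{\pi^2j^2/2+\lambda(1-e^{-s^2\pi^2j^2/2})\}\big].
$$

Our condition on $\Delta$ gives $a_{j'}/a_j\le8^{-(j'^2-j^2)}$ for $j'\ge j$.

By the Cauchy–Binet formula, a minor of order $d$ at ordered interior points equals $\sum_\nu a_\nu\Psi_\nu(\mathbf x)\Psi_\nu(\mathbf y)$. The sum is over partitions $\nu$ with at most $d$ parts, and

$$
a_\nu=\prod_{i=1}^da_{\nu_i+d-i},\qquad\Psi_\nu(\mathbf x)=\det[\psi_{\nu_i+d-i}(x_j)].
$$

The term $\nu=0$ is positive, because $\Psi_0$ is a multiple of a Vandermonde determinant in the values $\cos\pi x_j$. Chebyshev's sum inequality gives $\sum_i\nu_i\{2(d-i)+\nu_i\}\ge d|\nu|$. Hence $a_\nu/a_0\le8^{-d|\nu|}$, where $a_0$ here denotes the coefficient for $\nu=0$.

By Weyl's character formula, $\Psi_\nu/\Psi_0$ is the character of $SO(2d)$ with highest weight $\nu$ when $\nu_d=0$. When $\nu_d>0$, it is $2^{-1/2}$ times the sum of the two characters with highest weights $(\nu_1,\dots,\pm\nu_d)$. A character is bounded by its dimension. The representations with $|\nu|=N$ all occur in $(\mathbb C^{2d})^{\otimes N}$, so their squared dimensions sum to at most $(2d)^{2N}$.

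Relative to the term $\nu=0$, the remaining terms therefore have total absolute value at most

$$
\sum_{N\ge1}(4d^2\,8^{-d})^N\le\sum_{N\ge1}2^{-N}=1 .
$$

Every minor is thus nonnegative, and Proposition 1(b) gives the last assertion. $\square$
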